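\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\QTK}{\mathrm{QTK}}
\newcommand{\E}{\mathsf{E}}

\title{Which Temporal Operators Admit Cutoffs?\\
A Dichotomy for Parameterised Copycat Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cutoff reduces the verification of a multi-agent system with any number of
agents to that of finitely many instances. Cutoffs for temporal-epistemic logic
have been obtained by giving up negation, ``next'' and nested quantification
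over agents. In this paper we determine which temporal operators admit cutoffs
when these restrictions are lifted. We consider copycat systems, which can
always idle and in which an additional agent can imitate any existing one. They
include parameterised interleaved interpreted systems and their extensions with
presence guards, read/write registers and lossy broadcasts. Specifications may
use negation, agent quantifiers, observational knowledge, common knowledge and
any set of $\omega$-regular temporal operators. A stutter-invariant operator may
restrict some of its arguments to the environment and to the states and
knowledge of named agents. We give a decidable algebraic condition on operators,
called tolerance. If all operators are tolerant, every specification has a
computable cutoff. If one is not, a fixed specification that uses it once has
an undecidable verification problem and, on some system, no cutoff. The negative
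half needs only interleaved systems with presence guards, and no guards if the
operator is finitary or fair.
\end{abstract}

\section{Introduction}

Model checking is a standard way of establishing that a multi-agent system
(MAS) behaves as intended. Its specifications typically describe both the
evolution of the system and the knowledge of the agents~\cite{fhmv}. For swarms
and open systems the number of participants is unknown at design time, so a
specification has to be checked on infinitely many models. A \emph{cutoff}, a
number of agents beyond which the verdict no longer changes, makes this task
finite.

Kouvaros and Lomuscio~\cite{kl13} brought cutoffs to temporal-epistemic logic.
For parameterised interleaved interpreted systems (PIIS) they showed that the
number of indices in a specification is a cutoff. Their language has universal
modalities only, has no ``next'', and quantifies over agents only at the front
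of a formula. Richer systems were later treated with the same kind of
language~\cite{kl13b,kl16}. It cannot say that a goal always remains achievable,
or that an agent knows that someone else is ignorant. Some restriction is
necessary, but these results do not say where the limit of the cutoff method
lies.

In this paper we locate that limit in terms of the temporal operators. We allow
negation, agent quantifiers, equality, knowledge and common knowledge to be
nested freely, with the observational semantics of~\cite{kl13}. Any
$\omega$-regular property of paths may serve as an operator. If it is
stutter-invariant, some of its arguments may be declared \emph{local}: they may
then refer only to the environment and to the states and knowledge of named
agents. The systems are \emph{copycat systems}, which extend PIIS with an
environment and several forms of communication.

Our main result, Theorem~\ref{thm:main}, is that one decidable condition, which
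we call \emph{tolerance}, governs all these logics. With tolerant operators
every specification has a computable cutoff. A single use of any other operator
can destroy both cutoffs and decidability. The negative statement holds for PIIS
with presence guards. For operators that are finitary or fair, in the sense of
Section~\ref{sec:logic}, it holds for the PIIS of~\cite{kl13} themselves.

The boundary is not the one suggested by the customary restrictions. Negation,
``next'', reachability, nested quantifiers and common knowledge can all be used
together. The operator $E(\varphi\,U\,\psi)$ leads to undecidability, whereas
$E(K_i\varphi\,U\,\psi)$ does not, however complex $\varphi$ and $\psi$ are. One
can decide whether an event has always happened \emph{exactly once} when a goal
is reached, but not whether it has always happened \emph{at least once}.

The idea behind the positive half is as follows. Any long stretch of a path can
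be replaced by a short cut in which agents move in bulk, but this disturbs the
sequence of truth values that the operator reads. By Ramsey's theorem a very
long path offers the \emph{same} disturbance many times. Tolerance says that a
disturbance repeated the right number of times does no harm. If tolerance fails,
a harmful disturbance can be used to penalise every error in a simulation of a
counter machine.

Section~2 defines the systems, the logics and tolerance. Section~3 proves the
dichotomy. Section~4 applies it to concrete operators and to a robotic example.
Section~5 concludes and discusses related work.

\section{Parameterised Copycat Systems}

We first recall PIIS and place them in a larger class of systems. We then
introduce the specification languages. We write $[n]$ for $\{1,\dots,n\}$.

\subsection{Parameterised Interleaved Interpreted Systems}

A \emph{parameterised system} $\T$ has finite sets $Q$ of agent states and $Q_E$
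of environment states. Their elements are labelled with atomic propositions, and
there are initial states $\iota\in Q$ and $\iota_E\in Q_E$. For $n\geq1$ the
\emph{instance} $\T(n)$ has the global states
$g=(g_E,g_1,\dots,g_n)\in Q_E\times Q^n$, the initial state
$(\iota_E,\iota,\dots,\iota)$, and a step relation $\to$. A \emph{path} is a
sequence of consecutive steps. For $J\subseteq[n]$, the state $g_J$ consists of
$g_E$ and the components of the agents in $J$.

\begin{definition}[PIIS~\cite{kl13}]
A \emph{PIIS} has a one-state environment and is given by a partial function
$t:Q\times\mathit{Act}\rightharpoonup Q$. The finite set $\mathit{Act}$ is
partitioned into asynchronous and synchronous actions. There are three kinds of
step.
\begin{itemize}
\item The \emph{silent} step $g\to g$ is always available.
\item For an asynchronous $a$, one agent $i$ moves to $t(g_i,a)$, if this is
defined.
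\item For a synchronous $a$, every agent $i$ moves to $t(g_i,a)$, provided this
is defined for all $i$.
\end{itemize}
In a \emph{guarded PIIS} a synchronous action may also require that some agent
is in a given subset of $Q$.
\end{definition}

\subsection{Counting Relations and the Copycat Property}

Consider a tuple of global states and agents of one instance, possibly together
with data from a fixed finite set. The agents in the tuple are \emph{marked}.
The \emph{colour} of an agent lists its components in the states of the tuple,
and says which of the marked agents it is, if any. The environment components
are regarded as data.

A relation on such tuples, ranging over all $n$, is \emph{counting with
threshold $\kappa$} if membership depends only on the data and on the number of
agents of each colour, truncated at $\kappa$. We always take $\kappa\geq2$. A
counting relation is invariant under renaming agents. It is presented by a
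finite table, and equality of counting relations is decidable. The following
facts are standard.

\begin{lemma}\label{lem:closure}
Counting relations are effectively closed under Boolean operations and under
renaming, repeating and adding arguments, with no increase of the largest
threshold. They are effectively closed under quantification over a global state,
which multiplies the threshold by at most $|Q|$, and over an agent or a set of
agents, which at most doubles it.
\end{lemma}
\begin{proof}
The first claim holds because the truncated counts of a finer colouring
determine those of a coarser one. An existential quantifier refines each colour
into at most $b$ colours, where $b=|Q|$ or $b=2$. If a colour has at least
$b\kappa$ agents, then in any witness one of its refinements has at least
$\kappa$, so an agent can be added. If it has more than $b\kappa$, some
refinement has more than $\kappa$, so an agent can be removed. Once the
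threshold is known, the table is obtained by inspecting finitely many instances.
\end{proof}

Write $g+q$ for the state $g$ extended with one more agent in state $q$.

\begin{definition}[Copycat system]\label{def:copycat}
A parameterised system is a \emph{copycat system} if $\to$ is a reflexive
counting relation with the following property. Whenever $g\to g'$ and an agent
$i$ has $g_i=q$ and $g'_i=q'$,
\[
 g+q\to g'+q' \qquad\text{or}\qquad g+q\to g'+q\to g'+q'.
\]
\end{definition}

Thus an additional agent can copy $i$, either simultaneously or by moving alone
immediately afterwards. If $q=q'$, both alternatives say that it can stay idle.

\begin{example}
Guarded PIIS are copycat systems: a synchronous move is copied simultaneously
and an asynchronous one afterwards. We may add any of the following steps, whose
common features were studied in~\cite{ejw}.
\begin{itemize}
\item An agent moves on observing another agent in a given state. The copy
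observes the same agent.
\item An agent reads, or writes, a finite register held by the environment. The
copy repeats the operation.
\item An agent broadcasts to an arbitrary subset of the others. A copy of a
receiver also receives, and a copy of the sender broadcasts to nobody.
\item The environment moves, alone or with all agents, depending on which states
are occupied.
\end{itemize}
Pairwise rendezvous and locks do not in general have the copycat property.
\end{example}

\subsection{The Specification Language $\QTK[\Ops]$}\label{sec:logic}

\subsubsection{Syntax and semantics}

As in extended temporal logic~\cite{wolper}, operators are given by automata. A
\emph{stretching} of a finite or infinite word repeats each letter a finite,
positive number of times. A language is \emph{stutter-invariant} if it does not
distinguish any word from its stretchings.

\begin{definition}[Operator]
An \emph{operator} with $m$ places consists of an $\omega$-regular language $L$
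over $\Sigma=2^{[m]}$, given by a B\"uchi automaton, and a set $I\subseteq[m]$
of \emph{local} places. If $I\neq\emptyset$, then $L$ must be stutter-invariant.
We denote the operator by $L$, put $\pi(a)=a\cap I$, and extend $\pi$ to words
letter by letter.

The operator is \emph{finitary} if $L=U\Sigma^\omega$ for some
$U\subseteq\Sigma^*$. It is \emph{fair} if it is obtained from another operator
by adding two non-local places and requiring that each of them holds infinitely
often.
\end{definition}

\begin{definition}[Syntax]
For a set $\Ops$ of operators, the formulae of the quantified temporal-epistemic
logic $\QTK[\Ops]$ are
\[
\varphi::=p_i\mid p_E\mid i=j\mid\neg\varphi\mid\varphi\wedge\varphi\mid
\exists i\,\varphi\mid K_i\varphi\mid C\varphi\mid
\E_L(\varphi_1,\dots,\varphi_m).
\]
Here $p$ is a proposition, $i,j$ are agent variables, and $L\in\Ops$. An argument
in a local place must be a \emph{local formula}: a Boolean combination of atoms
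and of formulae $K_i\varphi$, where $\varphi$ is arbitrary.
\end{definition}

\begin{definition}[Satisfaction]
Formulae are evaluated at a state $g$ of $\T(n)$ under an assignment $\sigma$ of
agents to the free variables. Atoms, connectives and quantifiers have their
usual meaning. Write $g\sim g'$ if $g=g'$, or if both states are reachable from
the initial state and some agent has the same local state in both.
\begin{itemize}
\item $K_i\varphi$ holds at $g$ if $\varphi$ holds at every reachable $g'$ with
$g'_{\sigma(i)}=g_{\sigma(i)}$.
\item $C\varphi$ holds at $g$ if $\varphi$ holds at every $g'$ with
$g\sim^*g'$.
\item $\E_L(\varphi_1,\dots,\varphi_m)$ holds at $g$ if some infinite path
$g=g^0\to g^1\to\cdots$ has its \emph{trace} $\lambda(g^0)\lambda(g^1)\cdots$ in
$L$. The \emph{label} $\lambda(h)$ is the set of places whose arguments hold at
$h$ under $\sigma$.
\end{itemize}
For a sentence $\psi$, we write $\T(n)\models\psi$ if $\psi$ holds at the initial
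state.
\end{definition}

Every LTL formula defines an operator, for which we use the usual notation:
$EF$, $EX$, $E(\cdot\,U\,\cdot)$, and so on. Universal path quantifiers are
obtained by negation.

\subsubsection{Tolerant operators}

A \emph{dilation} of an infinite word $W$ is a stretching of $W$, or a stretching
of a word $za^\omega$ where $za$ is a prefix of $W$. A dilation of a dilation is
a dilation. Let $L^-$ be the set of words having a stretching in $L$, and let
$L^\circ$ be the set of words having a dilation in $L$. Because of the silent
step, every dilation of a trace is a trace. Hence $L$ and $L^\circ$ have the same
meaning as path quantifiers.

Both $L^-$ and $L^\circ$ are effectively $\omega$-regular. An automaton for $L^-$
reads a letter $a$ by simulating the automaton for $L$ on some word in $a^+$,
noting whether it meets an accepting state. An automaton for $L^\circ$ may also
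accept at once on $a$, if $a^\omega$ is accepted from the current state. Both
languages are stutter-invariant if $L$ is.

For an $\omega$-regular $H\subseteq\Sigma^\omega$ and $x,x'\in\Sigma^+$, write
$x\preceq x'$ if for all $u,v\in\Sigma^*$ and $w\in\Sigma^+$,
\[
 uxvw^\omega\in H\Rightarrow ux'vw^\omega\in H
 \quad\text{and}\quad
 u(xv)^\omega\in H\Rightarrow u(x'v)^\omega\in H .
\]
We call these the \emph{linear} and the \emph{cyclic} contexts. The preorder
$\preceq$ is compatible with concatenation. Its equivalence $\equiv$ is the
syntactic congruence of $H$. The quotient $S=\Sigma^+/{\equiv}$ is a finite,
computable ordered semigroup, and we write $\langle x\rangle$ for the class of
$x$. By Arnold's theorem~\cite{arnold}, if $x_j\equiv x$ for all $j$, then
$ux_1x_2\cdots\in H$ iff $ux^\omega\in H$.

Let $N\geq2$ be such that $s^N$ is idempotent for all $s\in S$. The following
condition on $H$ does not depend on the choice of $N$:
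\begin{equation}\tag{T}\label{eq:T}
 x^N\preceq(x^N y\,x^N)^N
 \qquad\text{for all }x,y\in\Sigma^+\text{ with }\pi(x)=\pi(y).
\end{equation}

\begin{definition}[Tolerance]
An operator $L$ is \emph{tolerant} if $L^\circ$ satisfies~\eqref{eq:T}.
\end{definition}

In words, an accepted repetition of $x$ remains accepted if it is interrupted
$N$ times by a word that agrees with $x$ on the local places. Tolerance is
decidable, since the pairs $(\langle x\rangle,\langle y\rangle)$ to be tested
form the subsemigroup of $S\times S$ generated by the pairs of letters with equal
$\pi$-images.

\begin{lemma}\label{lem:tolerance}
Let $L$ be tolerant. In the preorder of $L^\circ$ we have $a^N\equiv a^{N+1}$
for every letter $a$. Moreover $x^N\preceq(x^Nyx^N)^N$ whenever $\pi(y)$ is a
stretching of $\pi(x)$.
\end{lemma}
\begin{proof}
If $z'$ is a stretching of $z$, then $z'\preceq z$ by the definition of
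$L^\circ$. So $a^N\equiv a^{2N}\preceq a^{N+1}\preceq a^N$. For the second claim,
if $I=\emptyset$, apply~\eqref{eq:T} to $x^{|y|}$ and a stretching of $y$ of the
same length. If $I\neq\emptyset$, then $x$ is equivalent to all its stretchings.
Apply~\eqref{eq:T} to one whose $\pi$-image is $\pi(y)$.
\end{proof}

\section{Model Checking Copycat Systems}

The \emph{parameterised model checking problem} asks, for a system $\T$ and a
sentence $\psi$, whether $\T(n)\models\psi$ for all $n\geq1$. We use a stronger
notion of cutoff than~\cite{kl13}, in that negative verdicts must persist as
well.

\begin{definition}[Cutoff]
A number $c\geq1$ is a \emph{cutoff} for $\psi$ on $\T$ if, for every $n\geq c$,
we have $\T(n)\models\psi$ iff $\T(c)\models\psi$.
\end{definition}

We treat tolerant and non-tolerant operators in turn, and then combine the
results.

\subsection{Tolerant Operators}

Fix a copycat system. Our aim is to show that every formula built from tolerant
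operators defines a counting relation. A relation is \emph{clone-closed} if it
is preserved by adding an agent with the colour of an existing unmarked agent.
The first lemma uses the well-quasi-order of Bouyer et al.~\cite{bouyer}.

\begin{lemma}\label{lem:saturation}
Let $R$ be a reflexive, counting, clone-closed binary relation on global states.
The states may carry additional finite data, and $R$ may have marked agents as
parameters. One can compute a number $d$, independent of the instance, such that
$R^*=R^d$. In particular $R^*$ is counting and clone-closed.
\end{lemma}
\begin{proof}
Each $R^j$ is counting by Lemma~\ref{lem:closure}. It is clone-closed, since an
agent can be cloned in all the intermediate states. Call two tuples comparable
if they have the same data and the same colours occur in them, and order
comparable tuples by their colour counts. By Dickson's lemma this is a
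well-quasi-order. The sets $R\subseteq R^2\subseteq\cdots$ are upward closed in
it, so the chain stabilises. Compute its members until $R^d=R^{d+1}$; then
$R^*=R^d$.
\end{proof}

For $q\neq q'$, a \emph{$(q,q')$-burst} is a non-empty finite path in which each
step moves one agent from $q$ to $q'$ and changes nothing else.

Write $g\Rightarrow g'$ if there is a set $J$ of agents, containing the marked
ones, such that $g_J\to g'_J$ and every agent outside $J$ has the same pair
$(g_i,g'_i)$ as some agent in $J$. This relation contains $\to$ and is
clone-closed. It is counting by Lemma~\ref{lem:closure}.

\begin{lemma}\label{lem:imitation}
If $g\Rightarrow g'$, there is a path from $g$ to $g'$ consisting of one step
followed by at most $|Q|^2$ bursts of unmarked agents.
\end{lemma}
\begin{proof}
Start with the step $g_J\to g'_J$. Add the other agents one at a time, treating
those with the same pair consecutively. Let $i\in J$ have the same pair as the
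new agent. Apply Definition~\ref{def:copycat} to $i$ in the first step of the
current path. The new agent either accompanies $i$, or moves alone in a step
inserted immediately after the first. In all later steps $i$ is idle, so the new
agent can be idle too. Steps are always inserted at the same position, so those
with the same pair are consecutive and form one burst.
\end{proof}

It follows that ${\to^*}={\Rightarrow^*}$. By Lemma~\ref{lem:saturation}, the set
of reachable states is effectively counting and is clone-closed. The same is
then true of $\sim$, and so of $\sim^*$.

Now fix a tolerant operator $L$, and let $S$, $\preceq$ and $N$ refer to
$L^\circ$. Consider a formula $\E_L(\varphi_1,\dots,\varphi_m)$ with $k$ free
variables, and mark the agents assigned to them. The \emph{trace} of a finite
path $g^0\to\dots\to g^r$, with $r\geq1$, is
$\lambda(g^0)\cdots\lambda(g^{r-1})$. The \emph{value} of the path is the class
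of its trace in $S$. A \emph{block} is a single step or a burst. A \emph{route}
is a non-empty finite path divided into blocks.

The next lemma provides the short cuts. They may change the value of a path, but
they respect its local places.

\begin{lemma}\label{lem:shortcut}
From $\T$, $L$ and $k$ one can compute a number $D$ with the following property.
In any instance and under any assignment, let a finite path have trace $x$. Then
there is a route with the same endpoints and at most $D$ blocks whose trace $y$
is such that $\pi(y)$ is a stretching of $\pi(x')$ for some $x'\equiv x$.
\end{lemma}
\begin{proof}
Fix the instance and the assignment $\sigma$. The truth of $K_i\varphi$ at $g$
depends only on $g_{\sigma(i)}$. So $\pi(\lambda(g))$ is a function $\ell(g)$ of
$g_E$ and of the states of the marked agents. There are finitely many functions
$Q_E\times Q^k\to2^I$. It suffices to compute a bound for each of them and take
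the maximum.

Extend states with an element of $S^1$, the semigroup $S$ with an identity
adjoined. Let $R$ be the reflexive closure of the relation that leads from
$(g,s)$ to $(g',s\langle a\rangle)$ whenever $g\Rightarrow g'$ and
$\pi(a)=\ell(g)$. This relation is counting and clone-closed. Let $d$ be given by
Lemma~\ref{lem:saturation}.

Let the given path start at $g$, let $h$ be its penultimate state, and write
$x=x_0a$ with $a=\lambda(h)$. Then $(g,1)\mathrel{R^*}(h,\langle x_0\rangle)$.
Hence there are a sequence $g=g^0\Rightarrow\dots\Rightarrow g^r=h$ with
$r\leq d$, and letters $a_j$ with $\pi(a_j)=\ell(g^j)$, such that
$x'=a_0\cdots a_{r-1}a\equiv x$.

Expand each $\Rightarrow$ by Lemma~\ref{lem:imitation}, and append the last step
of the given path. The resulting route has at most $d(|Q|^2+1)+1$ blocks. The
bursts that lead to $g^j$ change neither the environment nor the marked agents,
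so $\ell$ equals $\ell(g^j)$ throughout them. Therefore $\pi(y)$ is a stretching
of $\ell(g^0)\cdots\ell(g^r)=\pi(x')$.
\end{proof}

The following lemma is the central step.

\begin{lemma}\label{lem:shorten}
From $\T$, $L$ and $k$ one can compute a number $B$ such that every finite path
of value $s_0$ can be replaced by a route with the same endpoints, at most $B$
blocks, and value $\succeq s_0$.
\end{lemma}
\begin{proof}
By Ramsey's theorem, choose $\rho$ such that every colouring of the pairs of a
$\rho$-element set with $|S|^2$ colours has a monochromatic subset of size
$2N+2$. Put $B=(D+1)\rho$. Among the routes with the given endpoints and value
$\succeq s_0$, take one with the fewest blocks. Suppose it has more than $B$.

Choose $\rho$ block boundaries, spaced $D+1$ blocks apart. Colour a pair of them
by $(s,t)$, where $s$ is the value of the part of the route between them and $t$
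is the value of a short cut for that part given by Lemma~\ref{lem:shortcut}.
Take $2N+2$ boundaries all of whose pairs have the same colour $(s,t)$. Any three
of them show that $ss=s$. So Lemmas~\ref{lem:shortcut} and~\ref{lem:tolerance}
give $s\preceq(sts)^N$.

The chosen boundaries delimit $2N+1$ consecutive parts, of total value $s$.
Replace the second, fourth, \dots, $2N$th part by its short cut. The total value
becomes
\[
 s\,t\,s\,t\cdots t\,s=(sts)^N\succeq s .
\]
The whole route therefore still has value $\succeq s_0$. Each replacement
exchanged at least $D+1$ blocks for at most $D$, which contradicts minimality.
\end{proof}

A block can be arbitrarily long, so we still need to describe its value.

\begin{lemma}\label{lem:block}
Suppose that $\to$ and $\varphi_1,\dots,\varphi_m$ are counting with threshold
$\kappa$. For each $s\in S$, the relation ``under $\sigma$, some block from $g$
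to $g'$ has value $s$'' is effectively counting with threshold
$\kappa'=2\kappa+(k+1)N+1$.
\end{lemma}
\begin{proof}
For single steps this follows from Lemma~\ref{lem:closure}. Consider a
$(q,q')$-burst, and a colour of $(g,g',\sigma)$ that has at least $\kappa'$
agents. These agents are unmarked. We show that one can be added or removed
without changing the value.

If they are idle, at least $\kappa$ of them remain in their local state
throughout. So no step and no label is affected.

Otherwise they move from $q$ to $q'$. Set aside the first $\kappa$ and the last
$\kappa$ unmarked movers. The moves of the marked agents divide the moves of the
remaining unmarked agents into at most $k+1$ runs of consecutive steps. One run
has at least $N+1$ steps. During it, at least $\kappa$ unmarked agents are idle in
$q$ and at least $\kappa$ are idle in $q'$. So all its states have the same label
$a$, and all its steps have the same truncated colour counts. We can therefore
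insert or delete a mover in this run.

Before the run, that agent waits in $q$ with the last $\kappa$ unmarked movers.
After the run, it waits in $q'$ with the first $\kappa$. So the other steps and
labels are unaffected. In the trace a factor $a^j$ becomes $a^{j\pm1}$, where
both exponents are at least $N$. By Lemma~\ref{lem:tolerance} the value is
unchanged.
\end{proof}

\begin{lemma}\label{lem:counting}
If all operators of $\varphi$ are tolerant, then the set of pairs $(g,\sigma)$
satisfying $\varphi$ is effectively counting. It has a threshold of at most
$\gamma^{|\varphi|}$, where $\gamma$ is computable from $\T$, the set of operators
used and the number of variables.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. Atoms have threshold $2$. Connectives and
quantifiers are covered by Lemma~\ref{lem:closure}. So are $K_i$ and $C$, because
the set of reachable states and $\sim^*$ are counting.

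We claim that $\E_L(\varphi_1,\dots,\varphi_m)$ holds at $g$ iff there are a
state $h$ and routes from $g$ to $h$ and from $h$ to $h$, of at most $B$ blocks
each, whose traces $u,w$ satisfy $uw^\omega\in L^\circ$.

Given such routes, some dilation of $uw^\omega$ is in $L$, and it is a trace from
$g$. Conversely, suppose the formula holds. The product of the finite instance
with the automaton for $L$ has an accepting lasso. This gives finite paths from
$g$ to some $h$ and from $h$ to $h$, with traces $u_0,w_0$ such that
$u_0w_0^\omega\in L\subseteq L^\circ$. Lemma~\ref{lem:shorten} replaces them by
routes with traces $u\succeq u_0$ and $w\succeq w_0$. A linear context gives
$uw_0^\omega\in L^\circ$, and then a cyclic context gives $uw^\omega\in L^\circ$.
This proves the claim.

Whether $uw^\omega\in L^\circ$ depends only on $\langle u\rangle$ and
$\langle w\rangle$. So the claim expresses the formula by quantifying over at
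most $2B$ states in a Boolean combination of the relations of
Lemma~\ref{lem:block}. The result has threshold $\kappa'|Q|^{2B}$. Each
construct thus multiplies the threshold by a factor that depends only on $\T$,
the operators and the number of variables.
\end{proof}

\subsection{Non-tolerant Operators}

A \emph{two-counter machine} is a finite graph with a start node and a different
halt node. Its edges are \emph{instructions}. Each increments a counter,
decrements a positive counter, or tests that a counter is zero. A \emph{halting
run} leads from the start node, with both counters zero, to the halt node. Its
\emph{size} is the number of increments and zero tests it executes, which is at
least one. The existence of a halting run is undecidable~\cite{minsky}.

\begin{lemma}\label{lem:simulation}
Let $H\subseteq\Sigma^\omega$ be $\omega$-regular and contain every word that has
a stretching in $H$. Let $H$ be stutter-invariant if $I\neq\emptyset$, and
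suppose that $H$ violates~\eqref{eq:T}. Then there are arguments
$\varphi_1,\dots,\varphi_m$ with one free variable $i$, without modalities, and
local in the places $I$, with the following property.

From any two-counter machine $M$ one can construct a PIIS $\T_M$ whose agents
share a control location, together with two distinguished locations. Call a path
from the initial state \emph{complete} if it visits both infinitely often. For
every $n$ and every value of $i$:
\begin{enumerate}
\item[(a)] $\T_M(n)$ has a complete path with trace in $H$ iff $M$ has a halting
run of size $n$.
\item[(b)] If $M$ has no such run, every finite prefix of a trace from the
initial state extends to a word outside $H$.
\item[(c)] Guards can be added, independently of $n$, so that (a) and (b) still
hold and every incomplete path from the initial state is eventually constant.
\end{enumerate}
\end{lemma}
\begin{proof}
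\emph{The words.} Take $x,y$ violating~\eqref{eq:T}, and put $e=x^N$ and
$f=(eye)^N$. Then $ee\equiv e$ and $ef\equiv fe\equiv ff\equiv f$. In some
context one of the following holds:
\begin{align*}
 \text{(linear)}\quad & uevw^\omega\in H,\quad ufvw^\omega\notin H;\\
 \text{(cyclic)}\quad & u(ev)^\omega\in H,\quad u(fv)^\omega\notin H.
\end{align*}
Replacing $u,v,w$ by $ue,ev,ww$, we may assume that each has length at least two.

We choose words $z=a_0\cdots a_r$ and $z'=b_0\cdots b_r$ such that
\[
 z\equiv e,\quad \pi(z)=\pi(z'),\quad \pi(a_0)=\pi(a_1),\quad
 b_0=a_0,\quad b_1=b_2=a_1,
\]
and such that $b_0b_2b_3\cdots b_r$ is a stretching of $f$. If $I=\emptyset$, let
$z$ be a power of $e$ longer than $f$. Obtain $z'$ from $f$ by doubling its
second letter and repeating its last letter as often as needed. This works since
$e$ and $f$ share their first two letters. If $I\neq\emptyset$, obtain $z$ and
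$z'$ from $(exe)^N$ and $f$ by tripling the first letter. Here $z\equiv e$ by
stutter-invariance.

\emph{The control graph.} There is a \emph{display} location for each position of
$u$, of $v$ and, in the linear case, of $w$. Consecutive positions are joined by
edges. For each instruction $\delta$ there is a chain of locations
$(\delta,1)\to\dots\to(\delta,r)$. The remaining edges lead:
\begin{itemize}
\item from the end of $u$ to $(\delta,1)$, if $\delta$ leaves the start node;
\item from $(\delta,r)$ to $(\delta',1)$, if $\delta'$ begins where $\delta$
ends;
\item from $(\delta,r)$ to the beginning of $v$, if $\delta$ enters the halt
node (these are the \emph{exit} edges);
\item in the linear case, from the ends of $v$ and $w$ to the beginning of $w$;
\item in the cyclic case, from the end of $v$ to $(\delta,1)$, if $\delta$ leaves
the start node.
\end{itemize}
The distinguished locations are the first two positions of $w$ in the linear
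case, and of $v$ in the cyclic case.

\emph{The agents.} A local state consists of a location and one of the roles
$\mathit{pool}$, $c_1$, $c_2$, $\mathit{used}$, $\mathit{selected}$. Initially an
agent is at the beginning of $u$ with role $\mathit{pool}$. Each instruction on
counter $j$ has a source role and a target role. They are $(\mathit{pool},c_j)$
for an increment, $(c_j,\mathit{used})$ for a decrement, and
$(\mathit{pool},\mathit{used})$ for a zero test.

The only asynchronous action lets an agent at $(\delta,1)$ with the source role
of $\delta$ become selected. Each edge of the control graph is a synchronous
action, so all agents always have the same location. These actions are available
to all roles and preserve roles, with three exceptions.
\begin{itemize}
\item If $\delta$ tests counter $j$ for zero, the edge leaving $(\delta,1)$ is
undefined for the role $c_j$.
\item An edge from $(\delta,r)$ to $(\delta',1)$ gives the selected agents the
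target role of $\delta$.
\item An exit edge is undefined for the role $\mathit{pool}$, and resets every
other role to $\mathit{pool}$.
\end{itemize}

\emph{The labels.} A display location shows its letter. The location
$(\delta,1)$ shows $a_0$ if nobody is selected, and $a_1$ otherwise. For
$t\geq2$, the location $(\delta,t)$ shows $a_t$ if exactly one agent is selected,
and $b_t$ otherwise.

Let $\nu_0,\nu_1,\nu_2$ be first-order sentences saying that no agent, exactly one
agent, and at least two agents are selected. Let the proposition $p^{c,j}$ hold
in a local state if $j$ belongs to the letter its location shows under $\nu_c$.
For $j\notin I$ put $\varphi_j=\bigvee_c(\nu_c\wedge p^{c,j}_i)$. The $\pi$-image
of the letter shown depends only on the location, so for $j\in I$ we can put
$\varphi_j=p^{1,j}_i$. These formulae do not depend on $M$, and $\lambda$ is the
letter shown.

\emph{Proof of (a) and (b).} A \emph{round} is a passage through the chain of an
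instruction. It is \emph{exact} if exactly one agent is selected in it. Without
silent steps, an exact round has trace $z$. A round with $c\neq1$ selected agents
has trace $b_0b_1^cb_2\cdots b_r$, which is a stretching of $f$. An
\emph{attempt} is a maximal sequence of consecutive rounds. It is
\emph{finished} if it ends with an exit edge.

An attempt starts with all $n$ agents in the pool. Read the numbers of agents with
roles $c_1,c_2$ as the counter values. An exact round then executes its
instruction correctly. It takes one agent from the pool unless the instruction
is a decrement. An exit edge needs the pool to be empty. So a finished attempt
with only exact rounds exists iff $M$ has a halting run of size $n$.

Suppose there is such a run. Without silent steps the corresponding attempt has
trace $z^j\equiv e$ for some $j\geq1$. Using it once in the linear case, or
repeatedly in the cyclic case, gives a complete path with trace $uz^jvw^\omega$
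or $u(z^jv)^\omega$. This trace is in $H$.

Suppose there is no such run. Then every finished attempt has an inexact round.
Its trace is a stretching of a product of copies of $z$ and $f$ in which $f$
occurs, and such a product is equivalent to $f$. Call a word \emph{bad} if it is
a stretching of $uf_1vw^\omega$ in the linear case, or of $uf_1vf_2v\cdots$ in
the cyclic case, where all $f_j\equiv f$. By Arnold's theorem and the closure
assumption on $H$, no bad word is in $H$. Every complete path has a bad trace,
which proves (a).

A finite prefix of any trace also extends to a bad word. If it stops inside an
attempt, finish the word of the current round and append $f$. Then continue as in
a bad word. This proves (b).

\emph{Proof of (c).} Guard each edge leaving a location $(\delta,1)$ by the
presence of a selected agent. This only removes paths, and it keeps those whose
rounds are exact. So (a) and (b) still hold. In one attempt an agent is selected
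at most twice, and every round now needs a selection. Hence an attempt has
finitely many non-silent steps. A path with infinitely many non-silent steps
therefore goes round $w$ forever, or passes through $v$ infinitely often. In
either case it is complete.
\end{proof}

For fair operators we need one further observation.

\begin{lemma}\label{lem:fair}
Let $L$ be the fair operator obtained from $L_0$. If $L_0^-$
satisfies~\eqref{eq:T}, then $L$ is tolerant.
\end{lemma}
\begin{proof}
Choose $N$ suitable for both $L^\circ$ and $L_0^-$. Let $\pi(x)=\pi(y)$, and put
$e=x^N$ and $f=(eye)^N$. Let $W\in L^\circ$ consist of $e$ in a linear or cyclic
context, and let $W'$ consist of $f$ in the same context. We show that
$W'\in L^\circ$. By the \emph{projection} of a word we mean the word without the
two fairness places.

Suppose that a stretching of $W$ is in $L$. Then the projection of $W$ is in
$L_0^-$, and both fairness places hold infinitely often in $W$. The first
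property passes to $W'$ by~\eqref{eq:T}, and the second because $e$ is a factor of
$f$. So a stretching of $W'$ is in $L$.

Otherwise $W$ has a prefix $za$ such that $a$ contains both fairness places and
the projection of $za^\omega$ is in $L_0^-$. Obtain $z'$ from $z$ by replacing
with $f$ those displayed copies of $e$ that lie wholly inside $z$.
By~\eqref{eq:T}, the projection of $z'a^\omega$ is in $L_0^-$. So a stretching of
$z'a^\omega$ is in $L$. Since $e$ is a prefix of $f$, the word $z'a$ is a prefix
of $W'$. That stretching is therefore a dilation of $W'$.
\end{proof}

\subsection{The Dichotomy}

We can now prove the main result.

\begin{theorem}\label{thm:main}
It is decidable whether an operator is tolerant. For every set $\Ops$ of
operators the following hold.
\begin{enumerate}
\item Suppose that all operators in $\Ops$ are tolerant. Then every sentence
$\psi$ of $\QTK[\Ops]$ has a computable cutoff on every copycat system, and
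parameterised model checking of copycat systems against $\QTK[\Ops]$ is
decidable. For a fixed system, a fixed finite $\Ops$ and a fixed number of
variables, the cutoff is $2^{O(|\psi|)}$.
\item Suppose that some $L\in\Ops$ is not tolerant. Then there is a fixed sentence
of $\QTK[\Ops]$, with one occurrence of a temporal operator and no epistemic
modality, whose parameterised model checking problem over guarded PIIS is
undecidable. On some guarded PIIS this sentence has no cutoff. If $L$ is finitary
or fair, both claims hold for PIIS without guards.
\end{enumerate}
\end{theorem}
\begin{proof}
Decidability of tolerance was shown in Section~\ref{sec:logic}.

(1) By Lemma~\ref{lem:counting} we can compute a threshold $\kappa$ for $\psi$,
within the stated bound. In an initial state all agents have the same colour. So
the truth of $\psi$ in $\T(n)$ depends only on $\min(n,\kappa)$. Thus $\kappa$ is
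a cutoff, and it suffices to check $\T(1),\dots,\T(\kappa)$.

(2) In each of the three cases we use Lemma~\ref{lem:simulation} to obtain a
sentence $\psi=\exists i\,\E_L(\dots)$, independent of $M$, such that
\begin{equation}\tag{$*$}\label{eq:spectrum}
 \T_M(n)\models\psi\quad\text{iff}\quad M\text{ has a halting run of size }n.
\end{equation}

\emph{With guards.} Take $H=L^\circ$, and add the guards of (c). If the run
exists, (a) gives a trace in $L^\circ$, and so a trace in $L$. Suppose it does
not. By (a), no complete path has its trace in $L$. By (c), an incomplete path
has a trace $za^\omega$. By (b), the word $za$ extends to some $W\notin L^\circ$.
Since $za^\omega$ is a dilation of $W$, it is not in $L$.

\emph{Finitary $L$, without guards.} Take $H=L^\circ$ again. If the run exists,
argue as before. Conversely, a trace in $L$ has a finite prefix all of whose
extensions are in $L\subseteq H$. By (b), the run exists.

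\emph{Fair $L$, without guards.} Let $L$ be obtained from $L_0$. By
Lemma~\ref{lem:fair}, $H=L_0^-$ violates~\eqref{eq:T}. Fill the two fairness
places with propositions that identify the distinguished locations. Then $\psi$
says that some complete path has its trace in $L_0$. Stretching a path with
silent steps keeps it complete, so this is the same as having a complete path
with trace in $H$. Now apply (a).

By~\eqref{eq:spectrum}, $\neg\psi$ holds in all instances of $\T_M$ iff $M$ has no
halting run. This is undecidable. Finally, let $M$ have one node besides start
and halt. Give it increments from start to that node, and from that node to both
start and halt. The sizes of its halting runs are the positive even numbers. So
$\neg\psi$ holds exactly for odd $n$, and has no cutoff on $\T_M$.
\end{proof}

\begin{corollary}
Consider any class of copycat systems that contains the guarded PIIS. For every
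set $\Ops$ of operators, the following are equivalent over that class.
\begin{enumerate}
\item All operators in $\Ops$ are tolerant.
\item Every sentence of $\QTK[\Ops]$ has a cutoff on every system.
\item Parameterised model checking is decidable for $\QTK[\Ops]$.
\item It is decidable for the sentences of $\QTK[\Ops]$ with one occurrence of a
temporal operator and no epistemic modality.
\end{enumerate}
If each operator in $\Ops$ is finitary or fair, it is enough that the class
contains the PIIS.
\end{corollary}
\begin{proof}
By the first part of Theorem~\ref{thm:main}, the first statement implies the
others. By the second part, if it fails then so do the others.
\end{proof}

So once a single application of each operator to first-order arguments can be
verified, no amount of nesting, negation or knowledge leads to undecidability.

\section{Example: Robot Teams}

We first classify some operators that occur in specifications of robot swarms. We
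name their places $p,q,r$.

A \emph{rise} of $p$ in a word is a letter containing $p$ that follows a letter
not containing $p$. Let $Y\subseteq\mathbb N$ be ultimately periodic with period
$d$. The operator $\mathit{Count}_Y$ has no local places. It accepts a word if, at
some position, $q$ holds and the number of rises of $p$ so far is in $Y$. It is
finitary.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item The operators $Fp$, $Xp$ and $GFp\wedge GFq$, with no local places, are
tolerant. So is every operator all of whose places are local.
\item Each of $p\,U\,q$ and $Gp\wedge GFq\wedge GFr$ is tolerant iff the place
$p$ is local.
\item $\mathit{Count}_Y$ is tolerant iff, for each $j\in Y$, all sufficiently
large numbers congruent to $j$ modulo $d$ are in $Y$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $e=x^N$ and $f=(eye)^N$. Recall that $e$ is a prefix of $f$ and that
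$|e|\geq2$.

(1) The languages $L^\circ$ are $Fp$, $p\vee Xp$, and
$(GFp\wedge GFq)\vee F(p\wedge q)$. Replacing $e$ by $f$ only inserts letters, and
it keeps the first two letters of the word. So it preserves these languages. If
all places are local, then $x=y$ and $e\equiv f$.

(2) The languages $L^\circ$ are $p\,U\,q$ and
$L\vee(p\,U\,(p\wedge q\wedge r))$. Let $p$ be local. If $p$ holds throughout $e$,
then it holds throughout $f$. A position inside $e$ that fulfils an ``until'' is
also kept. So replacing $e$ by $f$ preserves both languages.

Let $p$ be non-local. For the first operator take $x=\{p\}$ and $y=\emptyset$,
and compare $e\{q\}^\omega$ with $f\{q\}^\omega$. For the second take
$x=\{p,q\}\{p,r\}$ and $y=\{q\}\{r\}$, and compare $e^\omega$ with $f^\omega$. In
both cases only the first word is in $L^\circ$.

(3) Here $L^\circ=L$. Choose $N$ to be a multiple of $d$ beyond which $Y$ is
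periodic. Let $\#z$ be the number of rises inside $z$. The words $x$, $eye$, $e$
and $f$ have the same first letter and the same last letter. So replacing one
copy of $e$ by $f$ increases the count at every later position by
$N(\#(eye)-\#x)$, a non-negative multiple of $N$. Under the stated condition this
preserves acceptance.

Conversely, let $j\in Y$. Take $x=\emptyset$, $y=\{p\}$ and
$u=(\emptyset\{p\})^j$. Then $ue\{q\}^\omega\in L$. Tolerance gives
$uf\{q\}^\omega\in L$, that is, $j+N\in Y$. The condition follows by periodicity.
\end{proof}

Consider robots that sense one another, share a read/write register and obey
synchronous commands. They form a copycat system. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:examples}, each of the following can be decided for all
swarm sizes at once.
\begin{itemize}
\item A halted robot knows that someone is unaware that it has halted:
$AG\,\forall i\,(\mathit{halt}_i\rightarrow K_i\exists j\,\neg K_j\mathit{halt}_i)$.
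\item Common knowledge that all robots have arrived always remains attainable:
$AG\,EF\,C\,\forall j\,\mathit{goal}_j$.
\item On every path meeting two given fairness constraints, each robot $i$
eventually satisfies $K_i\forall j\,\mathit{goal}_j$.
\item Whenever all robots have halted, an alarm condition, given by any formula
with tolerant operators, has been raised exactly once. This is the negation of
$\mathit{Count}_Y$ for $Y=\mathbb N\setminus\{1\}$.
\end{itemize}
Replacing ``exactly once'' by ``at least once'' gives $Y=\{0\}$. This operator is
not tolerant. With suitable fixed arguments its verification is undecidable even
for PIIS.

The exponential bound of Theorem~\ref{thm:main} cannot be improved, even for a
fixed PIIS and one variable. Let a robot have a phase, $0$ or $1$, and belong to
team $A$, belong to team $B$, or be retired. All robots start in phase $0$ in team
$A$. In phase $0$ a robot may move asynchronously from $A$ to $B$, and a
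synchronous action starts phase $1$. In phase $1$ there are two synchronous
actions, one for each team. Each renames its team $A$, retires the other team and
returns to phase $0$. Let $\mathit{one}=\exists i\,\mathit{phase1}_i$, and put
\[
 \psi_0=\exists i\,\mathit{teamA}_i,\qquad
 \psi_{t+1}=EF\bigl(\mathit{one}\wedge AX(\mathit{one}\vee\psi_t)\bigr).
\]

Consider a state in phase $0$ with $a$ robots in team $A$ and none in team $B$. We
claim that $\psi_t$ holds there iff $a\geq2^t$. This is clear for $t=0$. The
reachable states in phase $1$ have team sizes with $a_1+a_2\leq a$, and every
split with $a_1+a_2=a$ is reachable. By induction, the $AX$ formula holds in such
a state iff $a_1,a_2\geq2^t$. The claim follows. So $\psi_t$ has length $O(t)$ and
least cutoff $2^t$.

\section{Conclusions and Related Work}

We have classified the $\omega$-regular temporal operators for the parameterised
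verification of copycat systems against quantified temporal-epistemic
specifications. Stutter-invariant operators were also classified for every choice
of local places. The existence of cutoffs, the decidability of verification and a
decidable inequality in a finite semigroup turn out to be equivalent. Under the
observational semantics knowledge is never the obstacle. It can even remove one,
since an agent's knowledge of any formula may be used in a local place.

\paragraph{Related Work}
The closest results for MAS are those of Kouvaros and
Lomuscio~\cite{kl13,kl13b,kl16}, which concern universal, prenex specifications
without ``next''. Our logics are not subject to these restrictions, but they do
not contain the whole language of~\cite{kl13}. That language allows universal
temporal formulae on the left of an ``until'' and gains small cutoffs from its
lack of negation. The agent-environment actions of~\cite{kl16} need not have the
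copycat property. The observation that ``next'' and nested quantifiers can count
processes goes back to Browne, Clarke and Grumberg~\cite{bcg}.

Imitation arguments are well established for reachability. Bouyer et
al.~\cite{bouyer} obtain cutoffs for almost-sure reachability in register
protocols, which is the sentence $AG\,EF\,\exists i\,\mathit{goal}_i$. Esparza et
al.~\cite{egmw} show that reachability preserves counting sets in immediate
observation protocols, and Raskin et al.~\cite{rwe} show that boundedly many
accelerated steps suffice there. General frameworks appear in Waldburger's
thesis~\cite{waldburger}, from which we take the term copycat system, and in the
work of Eichler et al.~\cite{ejw}. Waldburger et al.~\cite{wwgs} combine flows of
agents with an automaton that reads transitions, and thereby decide monadic
HyperLTL without ``next'' for immediate observation protocols.
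Lemmas~\ref{lem:saturation}--\ref{lem:shortcut} adapt these ideas. What is new is
the treatment of operators that read arbitrary counting properties of the whole
population, whose traces imitation does not preserve. This is done in
Lemma~\ref{lem:shorten}, and Lemma~\ref{lem:simulation} shows that the condition
used there is necessary.

Using a specification to police the simulation of a counter machine is a standard
device; see~\cite{eglm} for population protocols and~\cite{hk} for temporal logic
with counting. Here the policing is extracted from an arbitrary failure
of~\eqref{eq:T}. That condition is a relativisation, to idempotents, of the
inequality $1\preceq y^N$, which characterises the polynomial closure of the group
languages~\cite{pin}.

\paragraph{Future Work}
For PIIS without guards we have proved the negative half only for finitary and
fair operators. The status of the other non-tolerant operators on that class is
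left open. We have not treated perfect recall, or operators that combine local
places with sensitivity to stuttering. Finally, our procedure has not been
implemented, and its constants come from Dickson's lemma and Ramsey's theorem.
Smaller bounds for particular operators would be needed to use it in a model
checker.

\end{document}
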